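# Duality in nonsmooth pre-invex fractional programming and the Kakeya problem

Claude

*Autonomous unpublished manuscript*

We study multiobjective fractional programs whose data are Lipschitz and pre-invex on a ball in $\mathbb R^n$, and we count the evaluations of the data needed to check a dual solution to accuracy $\varepsilon$. Two dual problems are constructed, each with a weak duality theorem and, under Slater's condition, a strong duality theorem. For fixed $n\ge2$, the first is checked deterministically with $O(\varepsilon^{1-n})$ evaluations, and this order is optimal among all deterministic checks that use values and gradients. The second is checked by random sampling. It needs only $\varepsilon^{-o(1)}$ evaluations when $n\le 3$, and in every dimension in which the discretised Kakeya conjecture holds. Conversely, if duals that can be checked this cheaply exist in every dimension, then all Kakeya sets have full Minkowski dimension.

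## 1. Introduction

Pre-invexity is a generalisation of convexity that requires no derivatives. Weir and Jeyakumar [14] and Weir and Mond [15] derived theorems of the alternative and multiplier rules from it. Coladas, Li and Wang [5] obtained two types of duality for pre-invex multiobjective fractional programs. Their saddle point theorem needs no differentiability. Both of their dual problems do need it, because they replace the global minimisation of a Lagrangian by the vanishing of its gradient. This replacement is what makes the duals useful: one evaluation of the data and their gradients proves that a point is weakly efficient.

For nonsmooth data, Reiland [11] obtained duality by means of Clarke's generalised gradient, under an invexity hypothesis. Pre-invexity does not imply that hypothesis. For example, $-|x|$ is pre-invex and its maximiser is Clarke stationary.

The cost of checking optimality has been studied for other classes of functions. Nemirovski, Onn and Rothblum [10] developed accuracy certificates for convex problems. Bachoc, Cesari and Gerchinovitz [3] treated general Lipschitz functions, which need of the order of $\varepsilon^{-n}$ evaluations in the worst case. Lee and Valiant [9] showed that a function which is star-convex about a single minimiser can be minimised by a randomised algorithm in time polynomial in $n$ and $\log(1/\varepsilon)$. Their theorem does not cover pre-invex functions, for which the centre may vary from point to point (Lemma 2.1).

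We ask whether pre-invexity alone, for Lipschitz data, supports dual solutions that can be checked with few evaluations. We know of no earlier bounds for this class beyond those for general Lipschitz functions. The answer turns out to be governed by the Kakeya problem.

Let $D_n(\varepsilon)$ and $R_n(\varepsilon)$ be the least numbers of evaluations that suffice, over all possible notions of dual solution, with a deterministic and a randomised check respectively (Definition 2.2). Let $r_n$ be the exponent of $1/\varepsilon$ in $R_n(\varepsilon)$. For $n\ge2$ we prove
$$D_n(\varepsilon)\asymp \varepsilon^{1-n},\qquad \mu_{n-1}-1\le r_n\le 2\kappa_n .$$
Here $\kappa_n=0$ is the Kakeya conjecture in $\mathbb R^n$ in a discretised form, and $\mu_n=0$ is its weaker Minkowski form. The consequences are as follows.

1. By the theorems of Córdoba [6] and of Wang and Zahl [13], $r_2=r_3=0$. By Wolff's theorem [16], $r_n\le n-2$, so sampling beats every deterministic check in every dimension $n\ge 2$.
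2. If the discretised conjecture holds in all dimensions, then every $r_n$ is zero. If the Minkowski conjecture fails in a single dimension, then $r_n$ grows linearly with $n$.

We also show that $R_n(\varepsilon)$ is at least exponential in $n$ for small fixed $\varepsilon$, in contrast with the star-convex case.

Only evaluations are counted, and our dual solutions may have long descriptions. As in [5], the kernel $\eta$ is assumed to exist but is not used in the check.

## 2. Preliminaries

Throughout, $n\ge 2$, $0<\varepsilon\le 1/10$, and $B$ is the closed unit ball of $\mathbb R^n$. Positive constants $c,C$ depend only on $n$ unless stated otherwise. We write $|S|$ for Lebesgue measure, $\#S$ for cardinality and $S_\rho$ for the closed $\rho$-neighbourhood of $S$. For bounded $S\subset\mathbb R^n$, the volume $|S_\rho|$ is comparable to $\rho^n$ times the number of $\rho$-balls needed to cover $S$. The vector inequalities $\leqq$ and $<$ are componentwise, $\mathbf 1=(1,\dots,1)^T$, and $\Lambda_+$ is the unit simplex of $\mathbb R^m$.

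**Definition 2.1.** A map $h:B\to\mathbb R^k$ is *pre-invex* with respect to $\eta:B\times B\to\mathbb R^n$ if, for all $x,y\in B$ and $t\in[0,1]$,
$$y+t\eta(x,y)\in B,\qquad h(y+t\eta(x,y))\leqq t\,h(x)+(1-t)h(y).$$

The primal problem is
$$\text{(VFP)}\qquad \begin{cases}\text{V-minimise} & F(x)=\big(f_1(x)/l_1(x),\dots,f_m(x)/l_m(x)\big)^T\\ \text{subject to}& g(x)=(g_1(x),\dots,g_p(x))^T\leqq0,\quad x\in B.\end{cases}$$
As in [5], the maps $f,g,l$ and $-l$ are pre-invex with respect to one $\eta$. We also assume that their components are $1$-Lipschitz and that each $l_i\ge1$. A feasible point $\bar x$ is *weakly efficient* if no feasible $x$ has $F(x)<F(\bar x)$. *Slater's condition* holds with margin $\gamma>0$ if $g(x')\leqq-\gamma\mathbf 1$ for some $x'\in B$.

Let $\mathcal P$ be the class of real $1$-Lipschitz functions on $B$ that are pre-invex with respect to some $\eta$.

**Lemma 2.1.** (i) *A $1$-Lipschitz function $h$ belongs to $\mathcal P$ if and only if for each $y\in B$ there is $z\in B$ with*
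$$h(y+t(z-y))\le(1-t)h(y)+t\min h\qquad(0\le t\le1).\tag{2.1}$$

(ii) *Let $\varphi$ be $1$-Lipschitz, and suppose that for each $y\in B$ there is $z\in B$ with*
$$\varphi(y+t(z-y))\le(1-t)\varphi(y)-t\varepsilon\qquad(0\le t\le1).\tag{2.2}$$
*Then $\max\{-\varepsilon,\varphi\}$ belongs to $\mathcal P$ and has minimum $-\varepsilon$. Such a $z$ exists for $y$ whenever some continuous convex $\psi\ge\varphi$ satisfies $\psi(y)=\varphi(y)$ and $\min_B\psi\le-\varepsilon$.*

**Proof.** (i) For necessity, take $z=y+\eta(x,y)$ with $x$ a minimiser. For sufficiency, put $\eta(x,y)=z-y$.

(ii) Inequality (2.2) remains true for $\max\{-\varepsilon,\varphi\}$. Taking $t=1$ shows that the minimum is $-\varepsilon$, so (i) applies. For the last assertion, let $z$ minimise $\psi$ on $B$. ∎

For $\omega\in\mathbb R^m$, $\lambda\in\Lambda_+$ and $u\in\mathbb R^p_+$, put
$$L=1+\|\omega\|_\infty+\|u\|_1,\qquad h_{\omega,\lambda,u}=\frac1L\Big(\sum_{i=1}^m\lambda_i(f_i-\omega_il_i)+u^Tg\Big).$$
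Up to the factor $1/L$, this is the scalarised Lagrangian of the second dual in [5]. It is $1$-Lipschitz and is a nonnegative combination of components of $f,g,l,-l$. Hence it lies in $\mathcal P$. The next lemma is the usual multiplier argument, as in [5, Theorem 3.1], with the constants recorded.

**Lemma 2.2.** (i) *If $\min h_{\omega,\lambda,u}>-\varepsilon/L$, then no feasible $x$ satisfies $F(x)\leqq\omega-\varepsilon\mathbf 1$.*

(ii) *Suppose that Slater's condition holds with margin $\gamma$, that $\bar x$ is weakly efficient, and that $\omega=F(\bar x)$. Then there are $\lambda$ and $u$ with*
$$\min h_{\omega,\lambda,u}=h_{\omega,\lambda,u}(\bar x)=0,\qquad L\le(1+\|\omega\|_\infty)(1+2/\gamma).\tag{2.3}$$

**Proof.** Write $H_i=f_i-\omega_il_i=l_i(F_i-\omega_i)$.

(i) Such an $x$ would have $H(x)\leqq-\varepsilon\mathbf1$ and $u^Tg(x)\le0$, so $h_{\omega,\lambda,u}(x)\le-\varepsilon/L$.

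(ii) The set $(H,g)(B)+\mathbb R_+^{m+p}$ is convex by pre-invexity. By weak efficiency it misses the open negative orthant. Separation gives a nonzero $(\lambda,u)\geqq0$ with $\lambda^TH+u^Tg\ge0$ on $B$. Evaluating at $x'$ shows that $\lambda\ne0$, so we may take $\lambda\in\Lambda_+$. Since $H(\bar x)=0$ and $g(\bar x)\leqq0$, the value at $\bar x$ is zero. Finally,
$$\gamma\|u\|_1\le\lambda^T\big(H(x')-H(\bar x)\big)\le2(1+\|\omega\|_\infty).\qquad∎$$

Thus it suffices to certify a lower bound for a function in $\mathcal P$. Conversely, every $h\in\mathcal P$ gives an instance of (VFP), with $f_i=h$, $l_i=1$ and $g_k=-1$. The following definition puts no restriction on the form of a dual solution. It adapts the notions of certificate complexity and randomised certificate complexity; see [1].

**Definition 2.2.** An *evaluation* at $x\in B$ returns $h(x)$, together with $\nabla h(x)$ or the information that the gradient does not exist. An *$\varepsilon$-check* is a procedure, possibly randomised, which reads a proposed dual solution of any form, makes evaluations adaptively, and accepts or rejects. For $h\in\mathcal P$ it must satisfy two conditions.

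* If $\min h=0$, some proposed solution is accepted with probability at least $2/3$.
* If $\min h\le-\varepsilon$, every proposed solution is accepted with probability at most $1/3$.

Let $R_n(\varepsilon)$ be the least worst-case number of evaluations of an $\varepsilon$-check, and let $D_n(\varepsilon)$ be the same quantity for deterministic checks. Put
$$r_n=\limsup_{\varepsilon\to0}\frac{\log R_n(\varepsilon)}{\log(1/\varepsilon)}.$$

Our upper bounds use function values only. In our lower bounds all functions vanish at the origin, so they concern the task of deciding whether this given point is weakly efficient or can be improved by $\varepsilon$ in every objective.

A *Kakeya set* is a compact set containing a unit segment in every direction. A *$\delta$-tube* is the $\delta$-neighbourhood of a unit segment.

**Definition 2.3.** Let $n-\mu_n$ be the infimum of the lower Minkowski dimensions of Kakeya sets in $\mathbb R^n$, and put $\mu_1=0$. Call $\kappa\ge0$ *admissible* if for every $\theta\in(0,1)$ there is $c=c(n,\kappa,\theta)>0$ with the following property. Whenever $0<\delta\le1$ and a measurable set $Y\subset\mathbb R^n$ contains, for each direction, a proportion at least $\theta$ of some $\delta$-tube in that direction, we have
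$$|Y|\ge c\,\delta^\kappa.\tag{2.4}$$
Let $\kappa_n$ be the infimum of the admissible exponents.

Clearly $\mu_n\le\kappa_n$. By the *discretised Kakeya conjecture* we mean the assertion $\kappa_n=0$, which is a consequence of the Kakeya maximal function conjecture. We quote three results.

**Lemma 2.3.** (i) [6] *For $n=2$, (2.4) holds with $1/\log(2/\delta)$ in place of $\delta^\kappa$.*

(ii) [13, Theorem 1.2] $\kappa_3=0$.

(iii) [16] $\kappa_n\le(n-2)/2$.

In [13] the tubes lie in the unit ball. The general case follows by cutting $Y$ into boundedly overlapping pieces of unit size and translating them to the origin.

## 3. Duality I

For $y\in B$, let $\Sigma(y,\varepsilon)$ be a maximal $\varepsilon^2/4$-separated subset of $\{x\in B:|x-y|=\varepsilon\}$. It has at most $C\varepsilon^{1-n}$ points.

**Proposition 3.1.** *If $h\in\mathcal P$, $h(y)=0$ and $h\ge0$ on $\Sigma(y,\varepsilon)$, then $\min h>-\varepsilon$.*

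**Proof.** Suppose that $\min h\le-\varepsilon$ and take $z$ from (2.1). Then $\varepsilon\le|z-y|\le2$. The point of $[y,z]$ at distance $\varepsilon$ from $y$ corresponds to some $t\ge\varepsilon/2$, so $h\le-\varepsilon^2/2$ there. Hence $h\le-\varepsilon^2/4$ at a point of $\Sigma(y,\varepsilon)$, a contradiction. ∎

Our first dual problem is
$$\text{(D1)}_\varepsilon\qquad\begin{cases}\text{V-maximise}&\omega\\ \text{subject to}&\lambda\in\Lambda_+,\quad u\geqq0,\quad y\in B,\\ &h_{\omega,\lambda,u}(y)=0,\quad h_{\omega,\lambda,u}\ge0\text{ on }\Sigma(y,\varepsilon/L).\end{cases}$$

**Theorem 3.1.** *If $(\omega,\lambda,u,y)$ is feasible for $\text{(D1)}_\varepsilon$, then no feasible $x$ for (VFP) has $F(x)\leqq\omega-\varepsilon\mathbf1$. If Slater's condition holds and $\bar x$ is weakly efficient, then $\text{(D1)}_\varepsilon$ has a feasible solution with $\omega=F(\bar x)$ that satisfies (2.3).*

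**Proof.** The first assertion follows from Proposition 3.1 and Lemma 2.2(i). For the second, use Lemma 2.2(ii) and take $y=\bar x$. ∎

This dual merely inspects all directions from one point. We now show that no deterministic check is essentially cheaper. We shall use the elementary inequality
$$\operatorname{dist}(v,\mathbb R_+e)\ge\tfrac12|v-e|\qquad(|v|=|e|=1).\tag{3.1}$$

**Theorem 3.2.** $c\,\varepsilon^{1-n}\le D_n(\varepsilon)\le C\varepsilon^{1-n}$.

**Proof.** Proposition 3.1 gives the upper bound. For the lower bound we may assume that $\varepsilon$ is small, since at least one evaluation is always needed. Put $\delta=5\varepsilon$ and $h_0(x)=\delta|x|$. Take an accepting run of a deterministic check on $h_0$, and let $P$ consist of its evaluation points and the origin. Suppose that $\#P\le c\delta^{1-n}$ with $c$ small.

Write $\hat y=y/|y|$ for $y\ne0$. By comparing areas of spherical caps, we can choose for each $y\in P$ a unit vector $e_y$ such that
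$$\Big|e_y-\frac{x-y}{|x-y|}\Big|>8\delta\quad(x\in P\setminus\{y\}),\qquad |e_y+\hat y|\le\tfrac1{10}\quad\text{if }y\ne0 .$$
For a small $\tau>0$, define the convex $1$-Lipschitz functions
$$\begin{aligned}\psi_0(x)&=-\delta\langle e_0,x\rangle+\tfrac12\operatorname{dist}(x,\mathbb R_+e_0),\\ \psi_y(x)&=\delta\langle\hat y,x\rangle+\tfrac12\max\{0,\operatorname{dist}(x,y+\mathbb R_+e_y)-\tau\}\qquad(y\ne0).\end{aligned}$$

Each has minimum at most $-\varepsilon$ on $B$. Indeed, $\psi_0(e_0)=-\delta$. For $y\neq0$, the point $z=y+(|y|+3/5)e_y$ is within $4/25$ of $-3\hat y/5$, so $z\in B$ and $\psi_y(z)\le-11\delta/25$.

For distinct $x,y\in P$, (3.1) gives $\operatorname{dist}(x,y+\mathbb R_+e_y)>4\delta|x-y|$. Hence, for sufficiently small $\tau$,
$$\psi_y(x)>\delta|y|-\delta|x-y|+2\delta|x-y|\ge\delta|x|=\psi_x(x).$$
Put $h_1=\max\{-\varepsilon,\min_{y\in P}\psi_y\}$. By Lemma 2.1(ii), $h_1\in\mathcal P$ and $\min h_1=-\varepsilon$. Near each $x\in P$ we have $h_1=\psi_x$. So $h_1$ and $h_0$ have the same value and gradient at each nonzero point of $P$. At the origin both vanish and neither is differentiable. The check therefore accepts $h_1$, a contradiction. ∎

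## 4. Duality II

The second dual replaces the point $y$ by a set, and requires its inequalities to hold only at most points. Feasibility of this kind can be tested by sampling.

Divide $\mathbb R^n$ into half-open grid cubes of side $\delta\le 1/2$ and diameter $d=\sqrt n\,\delta$. A cube meeting the interior of $B$ is called a *cell*. For each cell $Q$, fix a point $x_Q$ interior to both $Q$ and $B$, and write $h_Q=h(x_Q)$.

**Definition 4.1.** For a finite set $V$ of cubes, let $V^*$ be the set of cubes that meet some segment, of positive length at most $2$, which has at least half of its length in $\bigcup V$. Put
$$K_n(\delta)=\sup_{V\ne\emptyset}\frac{\#V^*}{\#V}.$$

Note that $V\subset V^*$ and that $K_n(\delta)$ is finite. Given $\varepsilon$, let $\delta=\delta(\varepsilon)$ be the largest of $1/2,1/4,\dots$ such that
$$Jd\le\varepsilon/2,\qquad\text{where }J=\lceil n\log_2(3/\delta)\rceil .$$
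Then $d<\varepsilon/4$ and $\delta\ge c\varepsilon/\log(1/\varepsilon)$.

**Definition 4.2.** An *$\varepsilon$-chart* is a triple $(\alpha,A,V)$, where $0\le\alpha\le\varepsilon/2$ and $\emptyset\ne A\subset V$ are sets of cells of side $\delta(\varepsilon)$ with $\#V\le2\#A$. A cell $Q\in V^*$ is *faulty* for $h$ if one of the following holds:

1. $Q\in A$ and $h_Q>\alpha$;
2. $Q\in V$ and $h_Q<0$;
3. $Q\notin V$ and $h_Q\le\alpha+d$.

The chart *fits* $h$ if there are fewer than $\#V^*/(2K_n(\delta)^2)$ faulty cells.

A chart claims to describe two neighbouring sublevel sets of $h$. The main point is that a pre-invex function cannot reach the level $-\varepsilon$ without contradicting this claim on a substantial part of $V^*$.

**Proposition 4.1.** *If some $\varepsilon$-chart fits $h\in\mathcal P$, then $\min h>-\varepsilon$.*

**Proof.** Suppose that $\min h\le-\varepsilon$. Let $(\alpha,A,V)$ be any $\varepsilon$-chart, and let $N$ be its set of faulty cells. We claim that
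$$A\subset N^*.\tag{4.1}$$
Let $Q\in A$. If $Q$ is faulty, then $Q\in N\subset N^*$. Otherwise $y=x_Q$ satisfies $0\le h(y)\le\alpha$. Take $z$ from (2.1); then $z\ne y$. Put $y_t=y+t(z-y)$. For $0\le t<1$ this point is interior to $B$, so it lies in a cell $Q(t)$, and
$$h_{Q(t)}\le(1-t)\alpha-t\varepsilon+d.$$
In particular,
$$h_{Q(t)}\le\alpha+d\quad(0\le t<1),\qquad h_{Q(t)}\le-\varepsilon/4+d<0\quad(1/2\le t<1).\tag{4.2}$$

Call $t$ *regular* if $Q(t)\in V$ and $h_{Q(t)}\ge0$. Let $\pi(s)$ be the proportion of regular parameters in $[0,s)$. This function is continuous on $(0,1]$. It equals $1$ for small $s$, because $y$ is interior to $Q$. By (4.2), $\pi(1)\le1/2$. Hence $\pi(s)=1/2$ for some $s\in(0,1]$.

At least half of the segment $I=[y,y_s]$ lies in $\bigcup V$, so every cube meeting $I$ belongs to $V^*$. Let $t<s$ be a parameter that is not regular. If $Q(t)\in V$, then $Q(t)$ has a fault of type 2. If $Q(t)\notin V$, then by (4.2) it has a fault of type 3. So at least half of $I$ lies in $\bigcup N$, and $Q\in N^*$. This proves (4.1).

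With $K=K_n(\delta)$, we conclude that
$$\#V^*\le K\,\#V\le2K\,\#A\le2K\,\#N^*\le2K^2\,\#N .$$
Thus the chart does not fit $h$. ∎

**Proposition 4.2.** *If $h$ is $1$-Lipschitz and $\min h=0$, then some $\varepsilon$-chart has no faulty cells.*

**Proof.** Let $V_j$ be the set of cells with $h_Q\le jd$. The closures of the cells cover $B$, so $V_1\ne\emptyset$. There are at most $(3/\delta)^n\le2^J$ cells. Therefore $\#V_{j+1}\le2\#V_j$ for some $j$ with $1\le j\le J$. The triple $(jd,V_j,V_{j+1})$ is the required chart. ∎

Our second dual problem is
$$\text{(D2)}_\varepsilon\qquad\begin{cases}\text{V-maximise}&\omega\\ \text{subject to}&\lambda\in\Lambda_+,\quad u\geqq0,\\ &(\alpha,A,V)\text{ is an }(\varepsilon/L)\text{-chart that fits }h_{\omega,\lambda,u}.\end{cases}$$
Only the condition that the chart fits involves the data. The *sampling test* verifies the other conditions directly. It then draws $\lceil3K^2\rceil$ cubes independently and uniformly from $V^*$, where $K=K_n(\delta(\varepsilon/L))$, and accepts if none of them is a faulty cell. Each draw costs at most one evaluation of $(f,l,g)$.

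We begin with weak duality.

**Theorem 4.1.** *If $\omega$ is the value of a feasible solution of $\text{(D2)}_\varepsilon$, then no feasible $x$ for (VFP) has $F(x)\leqq\omega-\varepsilon\mathbf1$. An infeasible solution of $\text{(D2)}_\varepsilon$ passes the sampling test with probability less than $1/3$.*

**Proof.** The first assertion follows from Proposition 4.1 and Lemma 2.2(i). If a chart does not fit, each draw is faulty with probability at least $1/(2K^2)$. The test then accepts with probability at most $e^{-3/2}<1/3$. ∎

Strong duality holds in the following form.

**Theorem 4.2.** *Suppose that Slater's condition holds and that $\bar x$ is weakly efficient. Then $\text{(D2)}_\varepsilon$ has a feasible solution with $\omega=F(\bar x)$ that satisfies (2.3) and passes the sampling test with probability one.*

**Proof.** Apply Proposition 4.2, with accuracy $\varepsilon/L$, to the function supplied by Lemma 2.2(ii). ∎

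Applying the same test directly to $h\in\mathcal P$, we obtain

**Corollary 4.1.** $R_n(\varepsilon)\le4K_n(\delta(\varepsilon))^2$.

## 5. Relations between duality and the Kakeya problem

We first bound $K_n(\delta)$. The proof uses two standard devices: random translations, and the projective map which exchanges positions and directions of lines (see Tao [12]). For the closely related tube doubling problem, see [13, Sections 1.6 and 12].

**Proposition 5.1.** *If $\kappa$ is admissible in $\mathbb R^n$, then $K_n(\delta)\le C\delta^{-\kappa}\log^2(2/\delta)$, where $C=C(n,\kappa)$. Moreover, $K_2(\delta)\le C\log^3(2/\delta)$.*

**Proof.** Constants in this proof may depend on $\kappa$. Put $b=1/(8\sqrt n)$.

*Step 1: one scale.* Let $0<\rho\le1$. Let $Z$ be compact, and let $Y$ be a measurable set such that for each $y\in Y$ there is $a\in[-1,1]^{n-1}$ with
$$\big|\{t\in[b,1]:y+t(a,1)\in Z\}\big|\ge b.\tag{5.1}$$
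We claim that
$$|Y|\le C\rho^{-\kappa}\log(2/\rho)\,|Z_\rho|.\tag{5.2}$$

Split $Y$ by unit cubes, and intersect $Z$ with the concentric cubes of side $3$. The $\rho$-neighbourhoods of these pieces of $Z$ have bounded overlap. So we may assume that $Y$ lies in one unit cube, that $Z$ lies in the concentric cube of side $3$, and that $|Y|>0$. By Fubini's theorem and a translation, we may further assume that $Y\supset Y^0\times\{0\}$, where $Y^0\subset[0,1]^{n-1}$ has $(n-1)$-dimensional measure at least $|Y|$.

Translate $Y^0$ by a uniform random vector in $[-2,2]^{n-1}$. Any given point of $[-1,1]^{n-1}$ is covered with probability at least $4^{1-n}|Y|$. Hence some $k\le C\log(2/\rho)/|Y|$ such translates cover a $\rho$-net of $[-1,1]^{n-1}$. Let $Z'$ be the union of the corresponding horizontal translates of $Z_\rho$, intersected with $\{b\le x_n\le1\}$. It can be covered by $Ck\rho^{-n}|Z_\rho|$ balls of radius $\rho$. For every $w\in[-1,1]^{n-1}$ there is $a$ with
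$$\big|\{t\in[b,1]:(w+ta,t)\in Z'\}\big|\ge b.$$

The map $\Phi(x,t)=(x/t,1/t)$ is Lipschitz on $Z'$, with a constant depending only on $n$. It sends $(w+ta,t)$ to $(a+sw,s)$, where $s=1/t\in[1,1/b]$. Thus $\Phi(Z')$ contains a fixed positive proportion of a unit segment in each direction $(w,1)$. The union of $n$ copies of $\Phi(Z')$, obtained by permuting coordinates, has this property in every direction. Applying (2.4) to its $\rho$-neighbourhood gives $c\rho^\kappa\le Ck|Z_\rho|$. This is (5.2).

*Step 2: all scales.* Let $X=\bigcup V$. Each cube of $V^*$ contains a point $y$ of a segment having at least half of its length in $X$. Cutting the segment at $y$ and keeping a suitable part, we may assume that $y$ is an endpoint. Let $s$ be its length. At most $C\#V$ cubes have $s\le\delta$.

Classify the remaining cubes by the power of two $r$ with $r/2<s\le r$, and by the position and sign of a largest coordinate, in absolute value, of the direction of the segment. There are at most $C\log(2/\delta)$ classes. Consider one class, and by symmetry assume that this coordinate is the last and is positive.

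Let $Y$ be $r^{-1}$ times the union of the cubes in the class, and put $Z=r^{-1}X_d$ and $\rho=\delta/r$. The part of each segment at distance between $r/8$ and $r$ from $y$ meets $X$ in length at least $r/8$. If the segment is translated to start at another point of the same cube, the same is true with $X_d$ in place of $X$. Hence (5.1) holds. Since $|Z_\rho|\le C\rho^n\#V$ and $\rho\ge\delta/2$, (5.2) shows that the class has at most $C\delta^{-\kappa}\log(2/\delta)\,\#V$ cubes. Summing over the classes proves the first assertion.

For $n=2$, use Lemma 2.3(i) in place of (2.4). ∎

Corollary 4.1, Proposition 5.1 and Lemma 2.3 now give the upper bounds.

**Theorem 5.1.** *For every $n\ge2$ we have $r_n\le2\kappa_n\le n-2$. In particular,*
$$R_2(\varepsilon)\le C\log^6(1/\varepsilon),\qquad R_3(\varepsilon)\le\varepsilon^{-o(1)}.$$
*The sampling test for $\text{(D2)}_\varepsilon$ uses at most $(L/\varepsilon)^{2\kappa_n+o(1)}$ evaluations of $(f,l,g)$, whatever the numbers of ratios and constraints.*

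We turn to the converse, which shows that the Kakeya problem cannot be avoided by a different choice of dual. Let $\sigma$ be the uniform probability measure on the unit sphere. For subsets of the sphere, neighbourhoods are taken within the sphere, using Euclidean distance.

**Definition 5.1.** A compact subset $N$ of the sphere *serves* a unit vector $v$ if there is $w$ with $|w|\le1/4$ such that the segment $[w,w-v]$ lies in the cone $\mathbb R_+N$.

The next proof hides a region of descent in a randomly rotated cone. Kornowski and Shamir [8] used a hidden channel of this kind for general Lipschitz functions. Here every point must also have a straight descent segment, and Definition 5.1 supplies it.

**Proposition 5.2.** *Suppose that $N$ serves every vector of a nonempty compact subset $\Omega$ of the sphere.*

(i) *If $\Omega$ is the whole sphere, then $R_n(\varepsilon)\ge1/(3\sigma(N_{40\varepsilon}))$.*

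(ii) *In general,*
$$R_n(\varepsilon)\ge\frac{c\,\sigma(\Omega_\varepsilon)}{\sigma(N_\varepsilon)\log(1/\varepsilon)}.$$

**Proof.** (i) Put $\delta=5\varepsilon$ and $h_0(x)=\delta|x|$. Since $R_n(\varepsilon)\ge1$, we may assume that $\sigma(N_{8\delta})<1/3$. Define the $1$-Lipschitz functions
$$\psi_e(x)=\tfrac12\operatorname{dist}(x,\mathbb R_+e)-\delta\langle e,x\rangle,\qquad\varphi=\min\Big\{h_0,\ \min_{e\in N}\psi_e\Big\}$$
on $\mathbb R^n$. Note that $\varphi(x)\le-\delta|x|$ on $\mathbb R_+N$.

We verify (2.2) at each $y\in B$. If $\varphi(y)=\psi_e(y)$ for some $e\in N$, the last part of Lemma 2.1 applies, because $\psi_e$ is convex and $\psi_e(e)=-\delta$. This case includes $y=0$.

Otherwise $y=rv$, with $0<r\le1$ and $|v|=1$, and $\varphi(y)=\delta r$. Take $w$ from Definition 5.1 and put
$$x_s=r\big((1-s)v+sw\big)\qquad(s\ge0).$$
For $s\le1$ we have $|x_s|\le r(1-3s/4)$. For $s\ge1$ we have $x_s=rs\big(w-(1-1/s)v\big)\in\mathbb R_+N$ and
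$$r(3s/4-1)\le|x_s|\le r(5s/4-1).$$
In both ranges, therefore,
$$\varphi(x_s)\le\delta r(1-3s/4).\tag{5.3}$$
Choose $S>1$ with $r(1-3S/4)=-1/5$. Then $|x_S|\le(2r+1)/3\le1$. The right side of (5.3) is affine in $s$, equals $\varphi(y)$ at $0$, and equals $-\varepsilon$ at $S$. So (2.2) holds with $z=x_S$.

Consequently $h_1=\max\{-\varepsilon,\varphi\}$ belongs to $\mathcal P$ and has minimum $-\varepsilon$ on $B$. By (3.1), $h_1=h_0$ near every $x\ne0$ whose direction lies outside $N_{8\delta}$. At the origin both functions vanish. Neither is differentiable there, since some pair of opposite directions lies outside $N_{8\delta}$.

Take a check making at most $q$ evaluations, and fix a proposed solution that it accepts for $h_0$ with probability at least $2/3$. Let $O$ be an independent uniform random rotation. For any fixed outcome of the random choices of the check, its runs on $h_0$ and on $h_1\circ O^{-1}$ coincide unless the former evaluates at a nonzero point with direction in $ON_{8\delta}$. This event has probability at most $q\sigma(N_{8\delta})$. Averaging gives $1/3\ge2/3-q\sigma(N_{8\delta})$, which proves (i).

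(ii) Suppose that $N$ serves $v$, and that $v'$ is a unit vector with $|v'-v|\le\varepsilon$. A plane rotation takes $v$ to $v'$ and moves each unit vector by at most $\varepsilon$. Hence $N_\varepsilon$ serves $v'$.

By random choice, there are $k\le C\log(1/\varepsilon)/\sigma(\Omega_\varepsilon)$ rotations $O_j$ such that the sets $O_j\Omega_\varepsilon$ cover an $\varepsilon$-net of the sphere. Then $N'=\bigcup_jO_jN_{2\varepsilon}$ serves every unit vector, and
$$\sigma(N'_{40\varepsilon})\le k\,\sigma(N_{42\varepsilon})\le Ck\,\sigma(N_\varepsilon).$$
Now apply (i) to $N'$. ∎

**Theorem 5.2.** (i) *Every Kakeya set $E\subset\mathbb R^{n-1}$ satisfies*
$$|E_\varepsilon|\ge\frac{c(E)\,\varepsilon}{R_n(\varepsilon)\log(1/\varepsilon)}$$
*with $c(E)>0$. Consequently $r_n\ge\mu_{n-1}-1$.*

(ii) *Let $X\subset\mathbb R^{n-1}$ be a finite union of unit segments, and let $X^+$ be the union of the concentric segments of length $5/4$. Then*
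$$|X^+_\varepsilon|\le C\,R_n(\varepsilon)\log(1/\varepsilon)\,|X_\varepsilon|.$$

(iii) *If $\varepsilon\le1/400$, then $R_n(\varepsilon)\ge e^{n/200}/6$.*

**Proof.** (i) Since $E$ is bounded, some finite union $E'$ of its translates contains, for every unit $e\in\mathbb R^{n-1}$, a segment $[a,a+e]$ with $|a|\le1/8$. Let $N$ be the radial projection of $E'\times\{1/8\}$ to the sphere. It serves $v=(-e,0)$, with $w=(a,1/8)$. Thus we may take $\Omega$ to be the equator, for which $\sigma(\Omega_\varepsilon)\ge c\varepsilon$. Radial projection is Lipschitz on this hyperplane, so $\sigma(N_\varepsilon)\le C(E)|E_\varepsilon|$. Proposition 5.2(ii) gives the inequality.

If $E$ has lower Minkowski dimension $s$, then $|E_\varepsilon|=\varepsilon^{n-1-s+o(1)}$ along a sequence $\varepsilon\to0$. Hence $r_n\ge n-2-s$, and the second assertion follows.

(ii) Group the segments by the location of their midpoints and use bounded overlap. After a translation we may assume that $X^+$ lies in the unit ball. Write $\tilde x=(x,1)$, so that $1\le|\tilde x|\le2$ on $X^+$, and put
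$$N=\{\tilde x/|\tilde x|:x\in X\},\qquad\Omega=\{-\tilde y/|\tilde y|:y\in X^+\}.$$
We show that $N$ serves each $v=-\tilde y/|\tilde y|\in\Omega$. If $y\in X$, take $w=0$. Otherwise $y=(1+t)x_1-tx_2$, where $[x_1,x_2]$ is one of the unit segments and $0<t\le1/8$. Take $w=t\tilde x_2/|\tilde y|$. Then $|w|\le1/4$ and $w-v=(1+t)\tilde x_1/|\tilde y|$, so $[w,w-v]\subset\mathbb R_+N$.

Radial projection is bi-Lipschitz on the region in question. Thus $\sigma(N_\varepsilon)\asymp|X_\varepsilon|$ and $\sigma(\Omega_\varepsilon)\asymp|X_\varepsilon^+|$, and Proposition 5.2(ii) applies.

(iii) Let $N$ consist of the unit vectors whose last coordinate has absolute value at least $1/5$. Given $v$, choose $w=(0,\dots,0,\pm1/4)$ with $w_nv_n\le0$. Every point of $[w,w-v]$ has norm at most $5/4$ and last coordinate of absolute value at least $1/4$. So $N$ serves every $v$. Also $N_{40\varepsilon}\subset\{|x_n|\ge1/10\}$, and this set has measure at most $2e^{-n/200}$ by the cap estimate $\sigma\{x_n\ge t\}\le e^{-nt^2/2}$ [4, Lemma 2.2]. Apply Proposition 5.2(i). ∎

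**Remark 5.1.** Four applications of (ii) show that $r_n=0$ implies the tube doubling conjecture in $\mathbb R^{n-1}$. This says that doubling each member of a family of $\delta$-tubes increases the volume of the union by a factor at most $\delta^{-o(1)}$.

Products remove the loss of one in part (i). Keleti [7] used a similar device in the study of extensions of line segments.

**Corollary 5.1.** *If $\kappa_n=0$ for every $n$, then $r_n=0$ for every $n$. If some Kakeya set $E\subset\mathbb R^k$ has lower Minkowski dimension $k-\theta<k$, then*
$$r_n\ge\theta\lfloor(n-1)/k\rfloor-1\qquad(n\ge2).$$
*In particular, even the bound $r_n=o(n)$ implies that all Kakeya sets, in all dimensions, have full Minkowski dimension.*

**Proof.** The first assertion is contained in Theorem 5.1. For the second, write $n-1=jk+i$ with $0\le i<k$. The product $E^j\times[0,1]^i$ is a Kakeya set in $\mathbb R^{n-1}$, of lower Minkowski dimension at most $n-1-j\theta$. Apply Theorem 5.2(i). ∎

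These lower bounds also apply to the search for a solution. An algorithm that minimises to accuracy $\varepsilon/2$ gives an $\varepsilon$-check: evaluate $h$ at its output, and accept if the value is nonnegative. In the other direction, Proposition 5.1 yields a search method. It balances sampling against local exploration, in the spirit of Aldous [2].

**Theorem 5.3.** *For fixed $n$, there is a randomised algorithm that, for every $h\in\mathcal P$, finds $x$ with $h(x)\le\min h+\varepsilon$ with probability at least $2/3$, using at most $\varepsilon^{-(n+\kappa_n)/2-o(1)}$ evaluations.*

**Proof.** Use cells of diameter $d=\varepsilon/6$ and side $\delta=d/\sqrt n$. Put $K=K_n(\delta)$ and $T=\lceil(K\delta^{-n})^{1/2}\rceil$. Call $h_Q-\min h$ the *gap* of $Q$, and call two cells adjacent if their closures meet.

A round starts from the best cell $Q_0$ seen so far; the first cell is arbitrary. It explores the connected component of $Q_0$ among the cells with $h_Q\le h_{Q_0}+d$, and stops if $T$ such cells have been found. It then evaluates $CT\log(1/\varepsilon)$ uniform random cells.

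Suppose that $Q_0$ has gap $\Delta>\varepsilon$. If the component is exhausted, it includes all cells met by the half-open segment $[x_{Q_0},z)$ from (2.1). One of these has gap at most $d$.

Otherwise we have found $T$ cells of gap at most $\Delta+d$. Let $W$ be the set of cells of gap at most $3\Delta/4$. For each of the $T$ cells, the second half of its segment (2.1) passes through cells of gap at most $(\Delta+d)/2+d\le3\Delta/4$. If the segment is degenerate, the cell itself lies in $W$. Hence all $T$ cells belong to $W^*$, and $\#W\ge T/K$. A uniform random cell lies in $W$ with probability at least $cT\delta^n/K\ge c/T$. For suitable $C$, the sample misses $W$ with probability at most $\varepsilon^2$.

The initial gap is at most $2$. Thus $\lceil\log_{4/3}(2/\varepsilon)\rceil$ rounds succeed with probability at least $2/3$. They use at most $CT\log^2(1/\varepsilon)$ evaluations, and Proposition 5.1 completes the proof. ∎

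For $n\ge3$, Lemma 2.3 shows that this exponent is smaller than the deterministic lower bound $n-1$. For $n=3$ it is $3/2$.

## 6. Conclusion

Two gaps remain. The first concerns the form of the Kakeya conjecture. Theorem 5.1 uses sets that contain a fixed proportion of each tube in $\mathbb R^n$, whereas Theorem 5.2 yields information about whole tubes in $\mathbb R^{n-1}$. We have placed the existence of cheaply checkable duals between two forms of the conjecture, and have not proved it equivalent to either.

*Is there a single Kakeya-type exponent that equals $r_n$?*

The second concerns the difference between checking and finding a solution. For $n\le3$, a suitable dual solution can be checked with $\varepsilon^{-o(1)}$ evaluations, but our algorithm needs $\varepsilon^{-n/2-o(1)}$ evaluations to find an approximate minimiser.

*If $\kappa_n=0$, can every function in $\mathcal P$ be minimised to accuracy $\varepsilon$ by a randomised algorithm with $\varepsilon^{-o(1)}$ evaluations?*
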